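# The Largest Gain from Active Sampling in Distribution Learning from Indirect Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden random variable $X$ takes $n$ values. At each step a learner chooses one of the functions $g_1,\dots,g_K$ and sees its value on a fresh copy of $X$. Gupta, Joshi and Yağan showed by simulation that a choice fixed in advance can have about 30% more error than an active one. We determine how large this advantage can be. Over all sets of functions, the largest factor by which the best fixed allocation falls behind active sampling at some distribution is
$$2^{\,n-(1+o(1))\,n/\log_2 n}.$$
The formula holds for the Cramér–Rao bound, and also at finite sample sizes with arbitrary estimators. Binary functions and two rounds of sampling attain it. The upper bound rests on a density version of Hadamard's inequality for 0/1 matrices. We also find how many functions must be kept to preserve the optimal error within a large given factor, and show that the UBpull algorithm can be worse than round-robin sampling by a factor $n^{(1/2-o(1))n}$.

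## I. Introduction

Surveys, sensors and diagnostic tests often report only a category to which the quantity of interest belongs. When several such instruments are available, one can fix a measurement schedule in advance or revise it as answers arrive. A fixed schedule is easier to deploy, since all measurements can be taken at once. It is therefore useful to know how much accuracy it can cost.

We study this question in the model of Gupta, Joshi and Yağan [1], where the instruments are deterministic functions of a discrete variable and are called *arms*. They characterize when the distribution can be learned, and show that round-robin sampling then has error of the optimal order $1/t$ after $t$ pulls. Active sampling can thus improve only the constant. In their seven-symbol example, a fixed allocation tuned to one distribution has 22.8% and 31.4% more error than their two active algorithms on another. We ask how large this gap can be when the fixed allocation is chosen as well as possible.

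### A. Related Prior Work

Designs that are optimal at a given parameter go back to Chernoff [2]. Judging a single design by its worst ratio to the locally optimal one is the standardized maximin criterion [3]. Li and Zhao [4] prove, under regularity conditions, that greedy rules based on Fisher information attain the locally optimal error asymptotically.

For distribution estimation from short messages, Chen, Kairouz and Özgür [5] give a two-round scheme whose error on skewed distributions is below the minimax rate by a factor of order up to $n$. Separations between interactive and non-interactive protocols are known for structured mean estimation [6] and for locally private learning [7]. The closest result to ours is by Goldar et al. [8]. For states of $q$ qubits, they obtain a ratio $2^{\Omega(q)}$ between non-adaptive and adaptive mean-squared errors.

Our construction shares with [7], [8] the idea of a hidden label that is easy to learn and points to the one useful measurement. Their gaps are exponential in the length of a sample, but polynomial in the alphabet size or the dimension of the state. The gap here is exponential in the alphabet size itself, and we prove that it is the largest possible.

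The construction also uses the ill-conditioned 0/1 matrices of Alon and Vu [9], which extend those of Håstad [10]. The upper bound uses barycentric spanners [11] and the Bernoulli race [12]. Its main ingredient, Theorem 1, is a statement of inverse Littlewood–Offord type [13] for which we know of no earlier source. The proof smooths a lattice distribution by adding noise, a familiar device in lattice theory (see, e.g., [14]).

### B. Main Contributions

We prove that i) a full-rank 0/1 matrix with many distinct rows cannot be too ill conditioned, with a sharp exponent (Theorem 1); ii) the largest gain from active sampling is $2^{n-(1+o(1))n/\log_2 n}$ (Theorem 2); iii) no rule for discarding arms can avoid keeping exponentially many, even at an exponential loss in error (Theorem 4); and iv) the UBpull algorithm of [1] can be superexponentially worse than round robin (Theorem 5). Apart from textbook facts, the proofs rely only on the theorem of Alon and Vu.

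## II. Problem Formulation

Let $X$ take values in an alphabet of $n\ge2$ symbols, with an unknown distribution $p$ whose entries are positive. Each arm $g_k$ partitions the alphabet into *blocks*, the preimages of its outputs. A pull of the arm reveals the block containing a fresh copy of $X$.

The *sample generation matrix* $A$ has one row for each block of each arm, namely its indicator vector. We assume throughout that $\operatorname{rank}A=n$, which is the condition for consistent estimation [1, Theorem 1]. Let $\mathcal F$ be the set of distinct blocks, identified with their indicator vectors. For $x\in\mathbb R^n$ write $x(B)=\sum_{j\in B}x_j$. The norm $\|\cdot\|$ is Euclidean, $\log$ is to base 2, and KL divergences are in nats.

A possibly randomized algorithm makes $t$ pulls and returns $\tilde p\in\mathbb R^n$. Its error at $p$ is $\mathbb E\|\tilde p-p\|^2$. It is *passive* if it chooses all its arms, possibly at random, before seeing any output. Its estimator is unrestricted. For comparison, the empirical distribution of $t$ direct samples of $X$ has error $\sigma^2(p)/t$, where $\sigma^2(p)=\sum_jp_j(1-p_j)$.

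An *allocation* is a probability vector $w$ on the arms. Its Fisher information is the quadratic form
$$I_{w,p}(h)=\sum_kw_k\sum_{B\text{ a block of }g_k}\frac{h(B)^2}{p(B)}$$
on $H=\{h:\sum_jh_j=0\}$. Let $V(w,p)$ be the trace of its inverse on $H$, or $\infty$ if it is singular. Put $V^*(p)=\inf_wV(w,p)$.

The Cramér–Rao bound [1, Theorem 4] states that an unbiased estimator based on $tw_k$ pulls of each arm $k$ has error at least $V(w,p)/t$. We also use
$$V(w,p)\ge\frac{\|h\|^2}{I_{w,p}(h)}\quad(0\ne h\in H),\qquad V(w,p)\ge\sigma^2(p).\tag{1}$$
The first inequality bounds a trace below by the largest eigenvalue. For the second, Cauchy–Schwarz gives $I_{w,p}(h)\le\sum_jh_j^2/p_j$, and the inverse of this last form on $H$ is $\operatorname{diag}(p)-pp^\top$.

We measure the value of active sampling in two ways.

**Definition 1 (Asymptotic gain).**
$$G(A)=\inf_w\ \sup_p\ \frac{V(w,p)}{V^*(p)}.$$

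**Definition 2 (Finite-sample gain).** $\widehat G(A)$ is the least positive integer $G$ with the following property. For every $t$ and every algorithm with $t$ pulls, there is a passive algorithm with $Gt$ pulls whose error at every $p$ exceeds that of the given algorithm by at most $\sigma^2(p)/t$.

Let $\Gamma(n)$ and $\widehat\Gamma(n)$ be the largest values of $G(A)$ and $\widehat G(A)$ over all sets of arms on $n$ symbols. Round robin has at least $1/K$ times the information of any allocation, so $G(A)\le K$.

**Example 1.** Let the arms be the indicators of the symbols $1,\dots,n-1$. Then $V(w,p)=2\sum_{j<n}p_j(1-p_j)/w_j$. As $p$ tends to the uniform distribution on $\{j,n\}$, the ratio $V(w,p)/V^*(p)$ tends to $1/w_j$ for any positive $w$. Hence $G(A)=K=n-1$.

**Example 2.** Let all binary functions be arms. The uniform allocation on the arms of Example 1 has $V(w,p)\le2n\sigma^2(p)$. By (1), $G(A)\le2n$, although $K$ is exponential.

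A large gain therefore needs many arms, but too many arms make a good fixed allocation available. The next section quantifies this tension.

## III. Structural Properties of the Sample Generation Matrix

### A. A measure of conditioning

Fix blocks $B_1,\dots,B_n\in\mathcal F$ whose determinant is largest in absolute value. Let $u_1,\dots,u_n$ be the dual basis, so that
$$x=\sum_ix(B_i)\,u_i\qquad(x\in\mathbb R^n).\tag{2}$$
Define $\rho=\max_i\|u_i\|_\infty$.

By Cramer's rule, $u_i(B)$ is the factor by which the determinant changes when $B$ replaces $B_i$. Hence
$$|u_i(B)|\le1\qquad\text{for all }B\in\mathcal F.\tag{3}$$
Also $1/n\le\rho\le(n-1)!$. The first bound follows from $u_i(B_i)=1$. The second holds because each entry of $u_i$ is a cofactor of a 0/1 matrix divided by a nonzero integer.

### B. Many distinct rows force good conditioning

Hadamard's inequality gives $\log\rho\le\frac12n\log n$. The following theorem replaces the factor $n$ by $d$ when the rows make up a fraction $2^{-d}$ of the cube. Put
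$$\ell=\lceil\tfrac12\log n+2\log\log n\rceil .$$

**Theorem 1.** *Let $\mathcal F\subseteq\{0,1\}^n$ span $\mathbb R^n$ and have size $2^{n-d}$. If $u\ne0$ satisfies $|u(B)|\le1$ for all $B\in\mathcal F$, then*
$$\log\|u\|_\infty\le d\ell+\frac{3n}{\log n}+\log(n+2).$$
*In particular, by (3), the same bound holds for $\log\rho$.*

*Proof.* We build a random vector of small density that stays in a slab orthogonal to $u$. This forces the slab to be thick.

Let $L=2^\ell$, so that $L\ge\sqrt n\log^2n$. Draw $Z_0,\dots,Z_{\ell-1}$ independently and uniformly from $\mathcal F$, and set $Z=\sum_r2^rZ_r$. Binary expansions are unique, so $Z$ is uniform on a set of $|\mathcal F|^\ell$ points of $\{0,\dots,L-1\}^n$.

Take a basis $B_1,\dots,B_n$ from $\mathcal F$. Let $W=\sum_iU_iB_i$, where the $U_i$ are uniform on $[-\frac12,\frac12)$ and independent of each other and of $Z$. Then $W$ is uniform on a parallelepiped $Q$ of volume $\Delta=|\det(B_1,\dots,B_n)|$.

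For every $y$, the set $y-Q$ is a fundamental domain of the lattice generated by the $B_i$. This lattice has index $\Delta$ in $\mathbb Z^n$, so $y-Q$ contains exactly $\Delta$ integer points. The density of $Y=Z+W$ is therefore at most
$$\Delta\cdot|\mathcal F|^{-\ell}\cdot\Delta^{-1}=2^{-(n-d)\ell}.\tag{4}$$
Moreover, $|\langle u,Y\rangle|\le L+n/2$ always, and for each coordinate $j$,
$$\mathbb E\operatorname{dist}(Y_j,[0,L])\le\mathbb E|W_j|\le\sqrt{n/12}\le\sqrt n/2 .$$

Assume without loss of generality that $|u_n|=\|u\|_\infty$. Put $\lambda=L/(2\log n)$ and
$$\psi(y)=\frac{|u_n|}{2L+n}\,\mathbf 1\{|\langle u,y\rangle|\le L+n/2\}\prod_{j<n}\frac{e^{-\operatorname{dist}(y_j,[0,L])/\lambda}}{L+2\lambda}.$$
Integrating first over $y_n$ shows that $\int\psi=1$. By Jensen's inequality and (4),
$$\mathbb E\log\psi(Y)\le\log\mathbb E\,\psi(Y)\le-(n-d)\ell .$$

On the other hand, $\log(L+2\lambda)\le\ell+(\log e)/\log n$ and $\sqrt n/(2\lambda)\le1/\log n$. Thus
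$$\mathbb E\log\psi(Y)\ge\log|u_n|-\log(2L+n)-(n-1)\Big(\ell+\frac{2\log e}{\log n}\Big).$$
Combine the two bounds, using $\log(2L+n)\le\ell+\log(n+2)$ and $2\log e<3$. ∎

## IV. Bounds on the Gain from Active Sampling

**Theorem 2 (Largest gain).** *Both $\log\Gamma(n)$ and $\log\widehat\Gamma(n)$ equal*
$$n-(1+o(1))\frac n{\log n}.$$
*The same holds when all arms are required to be binary.*

### A. Upper bounds on the gain

For each $B\in\mathcal F$, fix an arm $k(B)$ that has $B$ as a block. We give two passive strategies, one for small $\rho$ and one for small $|\mathcal F|$.

**Lemma 1.** *$G(A)$ and $\widehat G(A)$ are at most $2n^3\rho^2$.*

*Proof.* For each $i$, make $r$ separate pulls of $k(B_i)$, and let $\hat q_i$ be the frequency of $B_i$. By (2), $\sum_i\hat q_iu_i$ is an unbiased estimator of $p$. Every set $B$ satisfies $p(B)(1-p(B))\le\sigma^2(p)$, so the error is
$$\frac1r\sum_i\|u_i\|^2p(B_i)(1-p(B_i))\le\frac{n^2\rho^2\sigma^2(p)}r.\tag{5}$$
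The Cramér–Rao bound and (1) show that this allocation has $V(w,p)\le n^3\rho^2V^*(p)$ for all $p$. Taking $r=\lceil n^2\rho^2\rceil t$ makes (5) at most $\sigma^2(p)/t$. Hence $\widehat G(A)\le n\lceil n^2\rho^2\rceil\le2n^3\rho^2$. ∎

**Lemma 2.** *$G(A)\le|\mathcal F|$ and $\widehat G(A)\le17n^3|\mathcal F|$.*

*Proof.* Let $w$ be the law of $k(B)$ for $B$ uniform in $\mathcal F$. For every allocation $w'$,
$$I_{w,p}(h)\ge\frac1{|\mathcal F|}\sum_{B\in\mathcal F}\frac{h(B)^2}{p(B)}\ge\frac{I_{w',p}(h)}{|\mathcal F|}.$$
This proves the first claim.

Now consider an algorithm with $t$ pulls, and let $T=16n^3t$. For each $B\in\mathcal F$, make $T$ separate pulls of $k(B)$ and record whether $B$ occurs. This gives independent streams of Bernoulli$(p(B))$ bits.

We simulate a pull of any arm by a Bernoulli race. In each trial, choose $i$ uniformly from $\{1,\dots,n\}$. If the arm has an $i$th block, read the next bit of that block's stream, and return the block if the bit is 1. Otherwise start a new trial.

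Given the past, a trial returns each block $B$ of the arm with probability $p(B)/n$. It therefore succeeds with probability exactly $1/n$, and the returned block has the correct law. With unlimited streams, this would simulate the algorithm exactly.

We stop after $T$ trials in total. By the Chernoff bound, the simulation is unfinished with probability
$$\Pr[\operatorname{Bin}(T,1/n)<t]\le e^{-2n^2t}\le n^{-2n}\le(n\rho)^{-2}.$$
In that event, return the estimator in (5) with $r=t$, computed from $nt$ further independent pulls. This adds at most $\sigma^2(p)/t$ to the error. All pulls are fixed in advance, and there are at most $17n^3|\mathcal F|t$ of them. ∎

*Proof of the upper bound in Theorem 2.* Write $\min\{|\mathcal F|,\rho^2\}=2^{n-x}$ and $|\mathcal F|=2^{n-d}$, so that $d\le x$. Theorem 1 gives
$$n-x\le2\log\rho\le2\ell x+O(n/\log n).$$
Since $2\ell+1=(1+o(1))\log n$, we get $x\ge(1-o(1))n/\log n$. By Lemmas 1 and 2, both gains are at most $17n^32^{n-x}$. ∎

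### B. Achievability

Alon and Vu [9] proved that the largest possible absolute value of an entry of the inverse of an invertible $D\times D$ matrix with 0/1 entries is $D^{(1/2+o(1))D}$.

Fix a matrix attaining this maximum. View its rows as subsets $R_1,\dots,R_D$ of a set $\mathcal C$ of $D$ *core* symbols. Let $v_1,\dots,v_D$ be the columns of the inverse, so that $v_i(R_j)=\mathbf 1\{i=j\}$. Number them so that $v_1$ is longest. Then
$$\mu:=\|v_1\|\ge D^{(1/2-o(1))D}.\tag{6}$$

The alphabet consists of $\mathcal C$, a set $\mathcal M$ of $m\ge2$ *marker* symbols, and one more symbol $0$. Thus $n=D+m+1\ge4$. Put
$$s=\lfloor m/2\rfloor,\qquad N=\binom ms,\qquad\delta=\mu^{-2},$$
and assume $\mu^2\ge8m$. The arms are the indicators of the following sets:

1. $R_2,\dots,R_D$;
2. $R_1\cup\{j\}$, for each $j\in\mathcal M$;
3. the $N$ sets $S\subset\mathcal M$ of size $s$.

For any set $S$ of type 3 and any vector $x$,
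$$x(R_1)=\frac1s\Big(\sum_{j\in S}x(R_1\cup\{j\})-x(S)\Big),\tag{7}$$
$$x|_{\mathcal C}=\sum_ix(R_i)\,v_i,\qquad x_j=x(R_1\cup\{j\})-x(R_1)\quad(j\in\mathcal M).\tag{8}$$
The sum of all coordinates then determines $x_0$, so $\operatorname{rank}A=n$.

Any one arm of type 3 thus completes the system, but (8) multiplies its noise by about $\mu$. We choose distributions under which exactly one such arm is nearly noiseless:
$$\mathcal P_S=\Big\{p:\ p(\mathcal C\cup S)\le\delta,\ \ p_j\ge\frac1{4m}\text{ for all }j\in\mathcal M\setminus S\Big\},\qquad\mathcal P=\bigcup_S\mathcal P_S .$$

**Lemma 3.** *$V^*(p)\le n^3$ for all $p\in\mathcal P$. For every $t$, a two-round algorithm has error $O(n^3/t)$ uniformly on $\mathcal P$.*

*Proof.* Let $p\in\mathcal P_S$, and suppose first that $S$ is known. Pull arm $S$ and each arm of types 1 and 2 exactly $r$ times, for $(n-1)r$ pulls in all. Substitute the empirical frequencies in (7) and (8), and choose the estimate of $p_0$ to make the total 1. This estimator is unbiased.

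All sets on the right of (7), and all $R_i$, have probability at most $\delta$. So the estimate of $p(R_1)$ has variance at most $(s+1)\delta/(s^2r)\le2\delta/r$. The estimates of the other $p(R_i)$ have variance at most $\delta/r$. These $D$ estimates are independent, so the core contributes error at most $(D+1)\mu^2\delta/r=(D+1)/r$.

Each marker contributes at most $1/(2r)+4\delta/r\le1/r$. The symbols other than $0$ thus contribute at most $n/r$ together. By Cauchy–Schwarz, symbol $0$ contributes at most $(n-1)n/r$. The total error is at most $n^2/r$, and the Cramér–Rao bound gives $V^*(p)\le n^3$.

To find $S$, first pull each arm of type 2 $r$ times, and select the $s$ markers with the lowest frequencies. The probability $q_j=p(R_1\cup\{j\})$ is at most $1/(8m)$ for $j\in S$ and at least $1/(4m)$ otherwise. Also $\sum_jq_j\le2$. By Chebyshev's inequality, the selection is wrong with probability at most $(16m)^2\sum_jq_j/r\le512m^2/r$.

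In the second round, run the estimator above on fresh samples with the selected set, and project the result onto the simplex. Projection does not increase the loss, and it caps the loss at 2. The error is $O(n^2/r)$ with at most $2nr$ pulls. Take $r=\lfloor t/(2n)\rfloor$; for $t<2n$ the claim is trivial. ∎

Let $p^S\in\mathcal P_S$ give mass $\delta/(2n)$ to each symbol of $\mathcal C\cup S$, mass $1/(2m)$ to each other marker, and the rest to symbol $0$. Since $m-s\le2m/3$, we have $p^S_0\ge1/2$.

**Lemma 4.** *Let $S$ be a set of type 3.*

*(a) Every allocation $w$ satisfies*
$$V(w,p^S)\ge\frac{\mu^2}{n^3(1+w_S\mu^2)}.$$

*(b) Consider any algorithm with $t\ge\mu^6$ pulls, and let $w_k$ be the expected fraction of its pulls made on arm $k$ under $p^S$. Its error at some $p\in\mathcal P_S$ is at least*
$$\frac{\mu^2}{32\,n^3(1+w_S\mu^2)\,t}.$$

*Proof.* Define $h\in H$ by $h|_{\mathcal C}=v_1$ and $h_j=-1$ on $\mathcal M$, with $h_0$ making the sum zero. Then $\|h\|\ge\mu$. Also $h(B)=0$ for sets $B$ of types 1 and 2, and $h(B)=-s$ for sets of type 3.

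Write $p=p^S$. An arm $B$ of type 3 has information
$$\frac{s^2}{p(B)(1-p(B))}\le\frac{2s^2}{p(B)}$$
in direction $h$. For $B=S$, the right side is $4sn\mu^2\le n^3\mu^2$. Any other $B$ contains a marker outside $S$, so the right side is at most $4s^2m\le n^3$. Hence
$$I_{w,p}(h)\le J:=n^3(1+w_S\mu^2),$$
and (a) follows from (1).

For (b), let $p'=p+\eta h$ with $\eta=(4Jt)^{-1/2}\le1/(4n\mu^3)$. Each coordinate other than $0$ moves by at most $\eta\mu\le\delta/(4n)$, and coordinate $0$ moves by at most $\delta/4$. Therefore $p/2\le p'\le3p/2$ coordinatewise, and $p'\in\mathcal P_S$.

Let $P$ and $P'$ be the laws of the algorithm's transcript under $p$ and $p'$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P\|P')\le t\eta^2I_{w,p'}(h)\le2t\eta^2J=\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Every output $z$ satisfies $\|z-p\|^2+\|z-p'\|^2\ge\eta^2\mu^2/2$. So the errors at $p$ and $p'$ sum to at least $\eta^2\mu^2/4$, and one of them is at least $\mu^2/(32Jt)$. ∎

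**Theorem 3 (Separation).** *For these arms, put $\Lambda=\min\{\mu^2,N\}$. Every passive algorithm with $t\ge\mu^6$ pulls has error at least $\Lambda/(64n^3t)$ at some $p\in\mathcal P$. Both $G(A)$ and $\widehat G(A)$ are $\Omega(\Lambda/n^6)$.*

*Proof.* Every allocation has $w_S\le1/N$ for some $S$, and then $\mu^2/(1+w_S\mu^2)\ge\Lambda/2$. Lemmas 3 and 4(a) give $G(A)\ge\Lambda/(2n^6)$.

The expected pull fractions of a passive algorithm do not depend on $p$, so Lemma 4(b) gives the first claim. Finally, apply Definition 2 to the algorithm of Lemma 3 with $t\ge\mu^6$. This yields $\Lambda/(64n^3\widehat G(A)t)\le O(n^3/t)$. ∎

*Proof of the lower bound in Theorem 2.* Fix $\gamma>0$, and take $D=\lceil(1+\gamma)n/\log n\rceil$ and $m=n-1-D$. By (6), $\log\mu^2\ge(1+\gamma-o(1))n$, so $\mu^2\ge2^n$ for large $n$. Thus $\Lambda=N\ge2^{n-1-D}/n$. By Theorem 3, both gains are at least
$$2^{\,n-(1+\gamma)n/\log n-O(\log n)}.$$
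Since $\gamma$ is arbitrary and all arms are binary, Theorem 2 follows. ∎

**Remark 1.** Exponentially small probabilities are unavoidable in such an example. Let $\bar p$ be uniform, and suppose all $p_j\ge\tau$. Then $n\tau\le p(B)/\bar p(B)\le n$ for every block, so $n\tau V(w,\bar p)\le V(w,p)\le nV(w,\bar p)$. The optimal allocation for $\bar p$ is therefore within a factor $1/\tau$ of optimal at every such $p$.

## V. Consequences for Sequential Distribution Learning Algorithms

The active algorithms of [1] first discard redundant arms and then choose among the rest. We show a limit for each step.

### A. Removing arms

An arm is discarded in [1] when its row space is contained in that of another arm. Distinct partitions into two blocks have incomparable row spaces, so none of the arms in Section IV-B is discarded.

One could hope to remove far more arms by accepting some loss. Let $\kappa(n,\alpha)$ be the least $\kappa$ such that every set of arms on $n$ symbols can be reduced to at most $\kappa$ arms while increasing $V^*(p)$ by a factor of at most $\alpha$ at every $p$.

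**Theorem 4.** *Suppose $\log\alpha=\omega(n/\log n)$ and $\log\alpha\le\beta n\log n$ for a constant $\beta<1$. Then*
$$\log\kappa(n,\alpha)=n-(1+o(1))\frac{\log\alpha}{\log n}.$$

For example, allowing a loss of $n^{n/2}$ still requires $2^{(1/2+o(1))n}$ arms in the worst case.

*Proof.* If $n^3\rho^2\le\alpha$, keep the at most $n$ arms $k(B_i)$. The proof of Lemma 1 shows that they suffice.

Otherwise, Theorem 1 gives $\log|\mathcal F|\le n-(1-o(1))\log\alpha/\log n$, and we keep the arms $k(B)$ for $B\in\mathcal F$. Given any allocation, divide the weight of each arm equally among the arms $k(B)$, as $B$ ranges over its at most $n$ blocks. This retains at least $1/n$ of the information in every direction. The loss is thus at most $n\le\alpha$.

For the lower bound, fix $\gamma>0$ with $(1+\gamma)\beta<1$. Use the construction of Section IV-B with $D=\lceil(1+\gamma)\log\alpha/\log n\rceil$. Then $\log D=(1-o(1))\log n$, and (6) gives $\mu^2>n^6\alpha$ for large $n$.

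If an arm $S$ of type 3 is removed, Lemmas 3 and 4(a) show that $V^*(p^S)$ rises from at most $n^3$ to at least $\mu^2/n^3>\alpha n^3$. So all $N\ge2^{n-1-D}/n$ of these arms must be kept. Let $\gamma\to0$. ∎

### B. The UBpull rule

After $t$ steps, let $t_k$ be the number of pulls of arm $k$, and let $t_{k,B}$ be the number that returned block $B$. The algorithm UBpull+MLest of [1] computes the distribution $\tilde p$ maximizing
$$\sum_{k,B}(t_{k,B}+1)\ln\tilde p(B).\tag{9}$$
It then pulls an arm maximizing $\zeta_k/(t_k(t_k+1))$, with unpulled arms taking priority, where
$$\zeta_k=\sum_{B\text{ a block of }g_k}\|(A^\top A)^{-1}B\|^2\,\tilde p(B)(1-\tilde p(B)).$$
This rule favors noisy arms. In our construction, the least noisy arm of type 3 is the valuable one.

**Theorem 5.** *There are $n$ binary arms on $n$ symbols and a class $\mathcal P$ with the following properties. Round-robin sampling with a suitable estimator has error $O(n^3/t)$ on $\mathcal P$. For all sufficiently large $t$, UBpull+MLest has error at least $n^{(1/2-o(1))n}/t$ at some $p\in\mathcal P$.*

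*Proof.* Use the construction with $\mathcal M=\{a,b\}$ and $D=n-3$. There are $n$ arms, and $\mu\ge n^{(1/2-o(1))n}$. Call the two arms of type 3 $a$ and $b$. The algorithm of Lemma 3 pulls each arm at most $2r$ times, so it can be run on $2nr$ round-robin samples. This proves the first claim.

Run UBpull+MLest under $p=p^{\{a\}}$, for which $p_a=\delta/(2n)$ and $p_b=1/4$. Swapping the symbols $a$ and $b$ permutes the rows of $A$. Hence the weights $\|(A^\top A)^{-1}B\|^2$ agree for corresponding blocks of the two arms. It follows that arm $a$ is chosen only when
$$\tilde p_a(1-\tilde p_a)\,t_b(t_b+1)\ge\tilde p_b(1-\tilde p_b)\,t_a(t_a+1).\tag{10}$$

We need two properties of $\tilde p$. Realize the outputs of each arm as an i.i.d. stream, and work on the almost sure event that the strong law holds in every stream.

First, let $\hat q_k(B)=(t_{k,B}+1)/(t_k+2)$. Let $q_k$ and $\tilde q_k$ be the output laws of arm $k$ under $p$ and $\tilde p$. Comparing (9) at $\tilde p$ and at $p$ gives
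$$\sum_k(t_k+2)\,\mathrm{KL}(\hat q_k\|\tilde q_k)\le\sum_k(t_k+2)\,\mathrm{KL}(\hat q_k\|q_k)=o(t).$$
Thus $\tilde q_k\to q_k$ along any sequence of times on which $t_k/t$ is bounded away from zero.

Second, the derivative of (9) from $\tilde p$ towards the point mass at a symbol of $B$ is nonpositive. This gives $\tilde p(B)\ge(t_{k,B}+1)/(t+2n)$. By the strong law, there is then a $c>0$, depending on the sample path, such that for all $t\ge1$,
$$\tilde p_b(1-\tilde p_b)\ge c\,(t_b+1)/t.\tag{11}$$

Suppose that arm $a$ is chosen at infinitely many times with $t_a\ge t/\mu$. At those times, (10) and (11) give $t_b\ge ct/\mu^2$. By the first property, $\tilde p_a\to p_a$ and $\tilde p_b\to1/4$ along them. Since $t_b(t_b+1)\le t^2$ and $t_a(t_a+1)\ge\delta t^2$, the limit of (10) yields $p_a\ge3\delta/16$. This contradicts $p_a\le\delta/8$.

Hence $\limsup t_a/t\le1/\mu$ almost surely. Since $t_a/t\le1$, we have $\mathbb E[t_a]/t\le2/\mu$ for large $t$. Lemma 4(b) now gives error at least $\mu/(96n^3t)$ at some point of $\mathcal P_{\{a\}}$. ∎

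## VI. Concluding Remarks

Round robin attains the optimal rate $1/t$ for learning from indirect samples, yet every fixed allocation can miss the optimal constant by a factor $2^{n-(1+o(1))n/\log n}$. No set of arms gives a larger gain. A large gain requires both many distinct blocks and an ill-conditioned matrix, and the term $n/\log n$ is the number of symbols that must be spent on the second requirement.

Two questions remain. One is the size of the $o(n/\log n)$ term in the exponent. The other is the smallest sample size at which the full gain appears; our lower bound for arbitrary estimators applies from $t=\mu^6$ onward.
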